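# Optimal linear rates of derivative-free global minimization for a class of multiple minima problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast derivative-free methods can converge to the global minimizer of a function on $\mathbb R^d$ that lies between two quadratics with curvatures $l<L$. With $n\ge 3d$ evaluations per iteration, a deterministic finite-difference method converges linearly with a contraction factor of order
$$\frac{(L-l)^2}{Ll\,\big((n/d)^{2/d}-1\big)},$$
whenever this quantity is small. Among deterministic methods this is optimal up to a universal constant, unless $L/l$ is more than doubly exponential in $d$. We also determine the total number of evaluations that deterministic methods need, for all $d$, $l$ and $L$, up to a factor $O(\log 2d)$. The bounds match up to universal constants when $L/l$ is close to one. They also match when $L/l$ is large, where the complexity is proportional to the optimal density of a covering of $\mathbb R^d$ by equal balls.

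## 1 Introduction

Derivative-free methods access the objective only through its values [17]. When their sample points are far apart, they see the large-scale shape of the objective and can pass over local minima. It is natural to ask how much global progress a given number of evaluations can buy.

Recently, this question has been studied for objectives trapped between two quadratics whose curvatures have ratio $\kappa$. Luo, Xu and Dong [1] stated that their finite-difference derivative-free descent (FD-DFD) converges linearly for suitable parameters. Their argument needs $\kappa-1=O(1/d)$ (see Sect. 4). The weighted averaging method of [2], called RAD in [1], allows any $\kappa$, with a sample-size bound containing the factor $\kappa^{d/2}$.

Bazarova, Beznosikov and Gasnikov [3] halve the error with $(C\sqrt{d\kappa})^d$ evaluations, or with $O(d)$ evaluations when $\kappa-1=O(1/d)$. Tran, Du and Zhang [4] analyze directional smoothing, with an error estimate that corresponds to $\kappa-1=O(d^{-1/2})$. For a related search problem with known minimum value and path-length cost, Cabello and Giannopoulos [5] prove upper and lower bounds that differ by a factor exponential in $d$.

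Specifically, we seek the global minimizer of a function $f:\mathbb R^d\to\mathbb R$ under the hypothesis of [1].

**Assumption 1.** There are $x_*\in\mathbb R^d$ and $f_*\in\mathbb R$ such that
$$f_*+\frac l2\|x-x_*\|^2\le f(x)\le f_*+\frac L2\|x-x_*\|^2\qquad\text{for all }x\in\mathbb R^d .$$

A method is given $0<l<L$, a point $x_1$ and a bound $M\ge\|x_1-x_*\|^2$. It is not given $f_*$. We call a function consistent with these data *admissible*. Put
$$\kappa=\frac Ll,\qquad \delta=\frac{L-l}{L+l},\qquad \beta=\frac{L-l}{2\sqrt{Ll}},\qquad \gamma=\frac{L+l}{2\sqrt{Ll}} .$$
Then $\beta=\delta\gamma\le\sqrt\kappa-1$ and $\gamma^2=1+\beta^2=(1-\delta^2)^{-1}\ge\kappa/4$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

Our first result identifies the best linear rate. Consider deterministic methods that choose at most $n$ points at once in each iteration. Let $\rho_*(n)$ be the infimum of all $\rho$ for which such a method guarantees $\|x_{k+1}-x_*\|^2\le A_0\rho^kM$, with $A_0$ independent of $k$ and $f$. For every $n\ge3d$, Theorems 2.1 and 3.1 give
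$$c\min\Big\{1,\frac{\rho_n}{(1+\log\kappa)^{2/d}}\Big\}\le\rho_*(n)\le C\min\{1,\rho_n\},\qquad \rho_n:=\frac{\beta^2}{(n/d)^{2/d}-1}.$$
Thus $\rho_*(n)\asymp\min\{1,\rho_n\}$ whenever $\log\kappa\le2^d$. For $d^2\le n\le e^{d/48}$, randomization does not improve this rate during the first $n$ iterations.

Our second result concerns total work. Let $Q$ be the least number of sequential evaluations with which a deterministic method can guarantee $\|x-x_*\|^2\le\epsilon$. Assume $\epsilon\le M/16$ and put $T=\log(M/\epsilon)$. Let $\theta_d$ be the least density of a covering of $\mathbb R^d$ by equal balls. Corollary 3.1 gives the following bounds.

| Range | Complexity $Q$ | Gap between the bounds |
|---|---|---|
| $d\beta^2\le1$ | $d\big(1+T/\log\frac{2}{d\beta^2}\big)$ | $O(1)$ |
| $d\beta^2\ge1$ | $d^2\delta^2\gamma^d\,T$ | $O(\log(2+d\delta^2))$ |
| $\gamma\ge2d^3$ | $d\,\theta_d\,\gamma^d\,T$ | $O(1)$ |

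To our knowledge, the best known orders for $\theta_d$ are still $cd\le\theta_d\le Cd\log 2d$ [10, 11]; see [16] for a recent account. Closing the gap in the second row would therefore determine the order of $\theta_d$.

Several ideas in the proofs are borrowed. Blockwise nets are a standard way to approximate a ball by a polytope [15]. Counting distant pairs of candidates follows Dasgupta [9], and our use of Šidák's inequality follows Gluskin [14]. Hiding a minimizer behind a radial function appears in [6, 7], and revealing one direction per iteration appears in [8]. Lemma 3.2(c) adapts the Delaunay simplex argument of Coxeter, Few and Rogers [10] to balls of varying radii.

Section 2 presents the methods and their analyses. Section 3 proves the lower bounds, Sect. 4 compares the results with FD-DFD and RAD, and Sect. 5 concludes.

## 2 Derivative-free methods

Write $B(a,R)$ for a closed ball and $\omega\le(2\pi e/d)^{d/2}$ for the volume of $B(0,1)$. We use three classical facts.

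- **Isodiametric inequality.** A set of diameter at most $D$ has volume at most $\omega(D/2)^d$.
- **Šidák's inequality [13].** If $\xi$ is a standard Gaussian vector and $\|u_i\|\le1$, then $\mathbb P(|\langle u_i,\xi\rangle|\le t_i\text{ for all }i)\ge\prod_i(1-e^{-t_i^2/2})$.
- **Coverings [12].** A bounded set $S$ can be covered by at most $2\theta_d\operatorname{vol}(S+B(0,R))/(\omega R^d)$ balls of radius $R$. This follows by averaging over translates of a nearly optimal covering of space.

### 2.1 Information in two function values

To *compare* distinct points $a,a'$, let $o$ be their midpoint and evaluate $f$ at $o+\delta(a-o)$ and $o+\delta(a'-o)$. The point $a$ *loses* if the first value is at least the second. Otherwise $a'$ loses.

**Lemma 2.1.** *Under Assumption 1, the following hold.*

*(a) If $\|y-x_*\|\le\sigma$ and $\|u\|=1$, then*
$$\Big|\frac{f(y+\sigma u)-f(y-\sigma u)}{(L+l)\sigma}-\langle u,y-x_*\rangle\Big|\le\delta\sigma .$$

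*(b) If $a$ loses to $a'$, then $\|x_*-a\|\ge\|a-a'\|/(2\gamma)$.*

*Proof.* (a) Write $f(x)=f_*+\frac{L+l}4(1+e(x))\|x-x_*\|^2$ with $|e(x)|\le\delta$. The left side is then at most $\delta(\sigma^2+\|y-x_*\|^2)/(2\sigma)\le\delta\sigma$.

(b) Take $o=0$. The inequality $f(\delta a)\ge f(-\delta a)$ gives
$$0\le L\|\delta a-x_*\|^2-l\|\delta a+x_*\|^2=(L-l)\big(\|x_*-a\|^2-\|a\|^2/\gamma^2\big).\qquad\square$$

### 2.2 Algorithms

For $1\le m\le d$, split the coordinates into $\lceil d/m\rceil$ blocks of size at most $m$. In the unit sphere of each block, choose a maximal symmetric set whose mutual distances exceed $1$. Let $U_m$ be the union of these sets.

Within a block, the balls of radius $1/2$ about these points and the origin have disjoint interiors and lie in $B(0,3/2)$. By maximality, each unit vector of the block has inner product at least $1/2$ with a chosen point. Hence
$$|U_m|+1\le\lceil d/m\rceil3^m,\qquad \max_{u\in U_m}|\langle u,v\rangle|\ge\frac{\|v\|}{2\sqrt{\lceil d/m\rceil}}\quad(v\in\mathbb R^d).\tag{2.1}$$

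Given $n\ge3d$, choose the parameters as follows.

- If $n<9^d$, take $m=\min\{d,\lfloor\log_3(n/d)\rfloor\}$, $Y=\{0\}$ and $h=1$.
- If $n\ge9^d$, take $m=d$ and $h=9\sqrt\kappa\,n^{-1/d}$. Let $Y$ be a $9n^{-1/d}$-net of $B(0,1)$ with $|Y|\le n/3^d$, which exists by the usual volume bound.

In both cases put $\rho=16\lceil d/m\rceil\delta^2h^2$.

> **Algorithm 1 (block finite differences).** For $k=1,2,\dots$:
>
> 1. Set $r_k=(\rho^{k-1}M)^{1/2}$ and $\sigma_k=hr_k$.
> 2. Evaluate $f$ at $x_k+r_ky+\sigma_ku$ for all $y\in Y$ and $u\in U_m\cup\{0\}$.
> 3. Let $y_k$ minimize $f$ on $x_k+r_kY$.
> 4. Set $x_{k+1}=y_k-g_k$, where $g_k$ minimizes
> $$g\mapsto\max_{u\in U_m}\Big|\frac{f(y_k+\sigma_ku)-f(y_k-\sigma_ku)}{(L+l)\sigma_k}-\langle u,g\rangle\Big| .$$

Step 4 is a linear program. For $m=1$ it is a central-difference gradient step with stepsize $2/(L+l)$.

The second method is sequential and aims at the smallest total number of evaluations. Put
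$$\Gamma=\Big(1+\frac1d\Big)\gamma,\quad b=\sqrt{\Gamma^2-1},\quad W=db^2\ge2,\quad \eta=\frac{10^{-6}}{\min\{d,W\}\,\Gamma^d},\quad N=\Big\lceil\frac{2d\log(3600W)}{\eta}\Big\rceil .$$
For a set $A$, let $\Pi(A)=\{(z,z')\in A\times A:\|z-z'\|\ge1/4\}$.

> **Algorithm 2 (ball elimination).** For $k=1,2,\dots$:
>
> 1. Rescale $B(x_k,2^{1-k}\sqrt M)$ to the unit ball. Set $S=B(0,1)$ and $A=B(0,2)$.
> 2. Repeat the following $N$ times, stopping early if $\Pi(A)$ has measure zero. Let $P$ be the first marginal of the uniform distribution on $\Pi(A)$. Choose $a,a',R$ with
> $$R\ge\frac1{20b},\qquad\|a-a'\|>2\Gamma R,\qquad P(B(a,R))\ge\eta,\qquad P(B(a',R))\ge\eta.\tag{2.2}$$
> Compare $a$ and $a'$, and name them so that $a$ loses. Remove $B(a,R)$ from $A$, and remove $B(a,(1+1/d)R)$ from $S$.
> 3. Let $x_{k+1}$ be any point of $S$, in the original coordinates.

Algorithm 2 is deterministic. We bound only its evaluations, not the arithmetic needed to solve (2.2).

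### 2.3 Analyses

We first show that (2.2) always has a solution.

**Lemma 2.2.** *Let $Z,Z'$ be random points of $B(0,2)$ with common law $P$, and suppose that $\|Z-Z'\|\ge1/4$ almost surely. Then some $a,a',R$ satisfy (2.2).*

*Proof.* Let $r(a)=\min\{R\ge0:P(B(a,R))\ge\eta\}$. This function is 1-Lipschitz, and
$$\mathbb P(\|a-Z\|<r(a))\le\eta\qquad\text{for every }a.\tag{2.3}$$
Put $s_1=1/(10b)$, $s_2=17/b$ and $H_R=\{a:r(a)\le R\}$. Suppose that (2.2) has no solution. Then
$$\operatorname{diam}H_R\le2\Gamma R,\qquad\operatorname{vol}H_R\le\omega(\Gamma R)^d\qquad(R\ge s_1/2).\tag{2.4}$$

Let $V$ be an independent uniform unit vector. The balls $B(Z+sV,s)$ increase with $s$. Hence there is a random $s_*\in[0,\infty]$ such that $r(Z+sV)>s$ exactly when $s<s_*$.

*Step 1: $\mathbb P(s_*>s_1)\ge1/4$.* With probability at least $1/2$ we have $\langle Z-Z',V\rangle\ge0$. In that case
$$\|(Z+s_1V)-(Z'-s_1V)\|^2\ge\tfrac1{16}+4s_1^2>\tfrac1{25}+4s_1^2=4\Gamma^2s_1^2 .$$
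So one of these two points lies outside $H_{s_1}$. They have the same law, which proves the claim.

*Step 2: $\mathbb P(s_*>s_2)\le1/8$.* Since $\mathbb E\langle Z,V\rangle^2\le4/d\le4b^2$, we have $\mathbb P(\langle Z,V\rangle>8b)\le1/16$. If $\langle Z,V\rangle\le8b$ and $0\le s\le s_2$, then
$$\|Z+sV\|^2\le s_2^2+276\le\Gamma^2s_2^2 .$$
Polar coordinates about $Z$, followed by (2.3), give
$$\omega s_2^d\,\mathbb P\big(s_*>s_2,\ \langle Z,V\rangle\le8b\big)\le\mathbb E\operatorname{vol}\{a\in B(0,\Gamma s_2):\|a-Z\|<r(a)\}\le\eta\,\omega(\Gamma s_2)^d .$$
The claim follows because $\eta\Gamma^d\le1/16$.

*Step 3.* The event $s_1<s_*\le s_2$ therefore has probability at least $1/8$. Work on this event, and put $\chi=\min\{1,b^2\}$ and $\tau_0=1/(1600d\chi)\le1/1600$.

Let $y\in B(Z+s_*V,s_*)\cap B(0,2)$ and $v=y-Z$. Then
$$\|v\|^2\le2s_*\langle V,v\rangle,\qquad\|v\|^2\le\min\{16,4s_*^2\}\le1600\chi s_*^2 .$$
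For $s=(1-\tau)s_*$ with $0<\tau\le\tau_0$, it follows that
$$\|v-sV\|^2\le s^2+\tau\|v\|^2\le s^2+s_*^2/d\le s^2(1+2/d).$$
These points $y$ carry mass at least $\eta$. Consequently
$$s<r(Z+sV)\le s\sqrt{1+2/d}.\tag{2.5}$$

Define the measure $\nu(\mathrm da)=\omega^{-1}r(a)^{-d}\mathbf 1\{s_1/2\le r(a)\le2s_2\}\,\mathrm da$. By (2.5) and polar coordinates,
$$\mathbb E\,\nu\{a:\|a-Z\|<r(a)\}\ge\frac18\cdot\frac de\log\frac1{1-\tau_0}\ge\frac1{12800e\chi}.\tag{2.6}$$
On the other hand, write $r^{-d}=(2s_2)^{-d}+d\int_r^{2s_2}R^{-d-1}\mathrm dR$ and apply (2.4). This gives
$$\nu(\mathbb R^d)\le\Gamma^d(1+d\log680)\le8d\,\Gamma^d.$$
By (2.3), the left side of (2.6) is at most $8d\,\Gamma^d\eta=8\cdot10^{-6}/\chi$. This contradicts (2.6). $\square$

**Theorem 2.1.** *Under Assumption 1, for every $n\ge3d$, Algorithm 1 uses at most $n$ evaluations per iteration and satisfies*
$$\|x_{k+1}-x_*\|^2\le\rho^kM\quad\text{for all }k,\qquad\text{where }\rho\le C\rho_n .$$

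*Proof.* By (2.1), the number of evaluations is at most $|Y|(|U_m|+1)\le n$.

Suppose that $\|x_k-x_*\|\le r_k$. We claim that $\|y_k-x_*\|\le\sigma_k$. This is immediate if $n<9^d$. Otherwise some point of $x_k+r_kY$ is within $9n^{-1/d}r_k$ of $x_*$. By Assumption 1, the best point is then within $\sqrt\kappa$ times that distance.

By Lemma 2.1(a), the vector $g=y_k-x_*$ has residual at most $\delta\sigma_k$ in Step 4. So does $g_k$, and therefore $|\langle u,x_{k+1}-x_*\rangle|\le2\delta\sigma_k$ for all $u\in U_m$. Now (2.1) gives $\|x_{k+1}-x_*\|^2\le\rho r_k^2$, which completes the induction.

If $n<9^d$, then $m\ge c\log(n/d)$ and $(n/d)^{2/d}-1\le C\log(n/d)/d$. Thus $\rho\le32d\delta^2/m\le C\rho_n$. If $n\ge9^d$, then $\rho=1296\,\delta^2\kappa\,n^{-2/d}\le5184\rho_n$. $\square$

**Theorem 2.2.** *Under Assumption 1, suppose that $d\beta^2\ge1$.*

*(a) Algorithm 2 satisfies $\|x_{k+1}-x_*\|^2\le4^{-k}M$, using at most $Cd^2\delta^2\gamma^d\log(1+d\beta^2)$ sequential evaluations per iteration.*

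*(b) If $\gamma\ge d$, a deterministic method achieves the same guarantee with $Cd\,\theta_d\gamma^d$ sequential evaluations per iteration.*

*Proof.* It suffices to treat one iteration, scaled so that $\|x_*\|\le1$.

(a) We have $\Gamma^d\le e\gamma^d$, $b^2\le7\beta^2$ and $\min\{1,\beta^2\}\le2\delta^2$. These give the stated bound on $2N$.

By Lemma 2.1(b), $x_*$ is never removed from $S$. Each comparison removes at least a fraction $\eta$ of $\Pi(A)$. So at the end
$$\operatorname{vol}\Pi(A)\le(2^d\omega)^2(1-\eta)^N<\omega^2(1800W)^{-2d}.\tag{2.7}$$

Fix $z\in S$. For each removed ball $B(a,R)$, let $u=(z-a)/\|z-a\|$. If $|\langle u,v\rangle|\le1/(20bd)$, then $\|z+v-a\|\ge\|z-a\|-R/d>R$. Thus $A$ contains $z+K_z$, where $K_z$ is the intersection of $B(0,1/8)$ with at most $N$ such slabs.

Let $\xi$ be standard Gaussian and $\sigma=1/(200W\sqrt d)$. Each slab has half-width $10\sqrt W\sigma$. Since $\Gamma^d\le e^{W/2}$ and $W\ge2$, we have $2N\le de^{50W}$. By Šidák's inequality, $\sigma\xi$ lies in all the slabs with probability at least $(1-e^{-50W})^N\ge e^{-d}$.

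Also $\mathbb P(\|\sigma\xi\|>1/8)\le e^{-d}/2$, by Markov's inequality and $\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}$. Bounding the Gaussian density by its maximum, we obtain
$$\operatorname{vol}K_z\ge\tfrac12e^{-d}(2\pi\sigma^2)^{d/2}\ge\omega(1800W)^{-d}.$$
If $z,z'\in S$ were more than $1/2$ apart, then $\Pi(A)$ would contain $(z+K_z)\times(z'+K_{z'})$. This contradicts (2.7), so $\operatorname{diam}S\le1/2$.

(b) Suppose that $x_*$ lies in a known set $S$ of diameter at most $D$. Put $R=D/\big(2(\gamma+1)(1+1/d)\big)$. By the covering and isodiametric bounds, $S$ is covered by at most
$$2\theta_d\big(D/(2R)+1\big)^d\le2e\,\theta_d(\gamma+2)^d\le2e^3\theta_d\gamma^d$$
balls of radius $R$.

While two remaining centers are more than $2\gamma R$ apart, compare them and discard the loser's ball. By Lemma 2.1(b), that ball does not contain $x_*$. The union of the surviving balls contains $x_*$ and has diameter at most $2(\gamma+1)R=D/(1+1/d)$. Starting from $D=2$, we reach diameter at most $1/2$ after $2d$ repetitions. $\square$

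## 3 Lower bounds

Throughout this section $x_1=0$. We need a standard consequence of Šidák's inequality.

**Lemma 3.1.** *If $\|u_i\|\le1$, $\tau_i\ge0$ and $\sum_ie^{-d\tau_i^2/50}\le d/16$, then some unit vector $v$ satisfies $|\langle u_i,v\rangle|\le\tau_i$ for all $i$.*

*Proof.* Put $t_i=\tau_i\sqrt d/5$. At most $e^2d/16<d/2$ indices have $t_i<2$. Let $E$ be the orthogonal complement of the corresponding vectors, so that $d'=\dim E>d/2$.

In $E$, the set $\{\xi:|\langle u_i,\xi\rangle|\le t_i\text{ for all }i\}$ has Gaussian measure at least $e^{-d/8}\ge e^{-d'/4}$. The centered ball of radius $\sqrt{d'}/3$ has measure at most $(\sqrt e/3)^{d'}<e^{-d'/4}$. So the set contains a vector of norm at least $\sqrt{d'}/3\ge\sqrt d/5$. Normalize it. $\square$

### 3.1 The contraction factor

**Theorem 3.1.** *Let $n\ge3d$.*

*(a) We have $\rho_*(n)\ge c\min\{1,\rho_n(1+\log\kappa)^{-2/d}\}$.*

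*(b) Let $d^2\le n\le e^{d/48}$ and $1\le K\le n$. For every randomized method that chooses $n$ points per iteration, there is an admissible $f$ such that, with probability at least $1/2$,*
$$\|x_{K+1}-x_*\|^2\ge\big(c\min\{1,\rho_n\}\big)^KM .$$

*Proof. Step 1: a family of objectives.* Fix $0<\tau\le1/2$. Put $q=\min\{1/10,\delta/(22\tau)\}$ and $r_j=\frac12q^{j-1}\sqrt M$. Given vectors $v_j$ of norm $r_j$, let $z_j=v_1+\dots+v_j$ and
$$F_j(x)=\frac{L+l}4\Big(\|x-z_j\|^2-\sum_{i\le j}r_i^2\Big),\qquad 0\le j\le\infty .$$
Then $\|z_\infty\|\le\sqrt M$ and $F_j(x)-F_{j-1}(x)=-\frac{L+l}2\langle x-z_{j-1},v_j\rangle$.

Say that a level $i\ge1$ *suits* $x$ if, for all $j\ge i$,
$$|\langle x-z_{j-1},v_j\rangle|\le(j-i+1)\,\tau r_j\|x-z_{j-1}\|.\tag{3.1}$$
Suppose this holds, and put $D=\|x-z_i\|$. The case $j=i$ gives $D^2\ge(1-\tau^2)r_i^2$, so $r_i\le2D$. Hence $\|z_j-z_i\|\le r_i/9\le D/4$ for all $j\ge i$, and
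$$\|x-z_\infty\|\ge3D/4\ge3r_i/8.\tag{3.2}$$
Moreover,
$$|F_\infty(x)-F_i(x)|\le\frac{L+l}2\cdot\frac52\tau D^2\sum_{t\ge1}(t+1)q^t\le3(L+l)\tau qD^2\le\frac{L-l}4\|x-z_\infty\|^2 .$$
Define $f(x)=F_i(x)$ for the least level $i$ that suits $x$, and $f(x)=F_\infty(x)$ if there is none. By the last estimate, $f$ is admissible with $x_*=z_\infty$.

*Step 2: a simulated run.* In iteration $k$, answer a query $x$ with $F_i(x)$, where $i\le k$ is least such that (3.1) holds for $i\le j<k$. This answer uses only $v_1,\dots,v_k$. Let $X_k$ consist of $x_k$ and the queries of iteration $k$. Then $X_k$ depends only on $v_1,\dots,v_{k-1}$ and the method's own randomness.

If level $k$ suits $x$, then (3.1) holds for all $i\le k\le j$, so the simulated answer equals $f(x)$. Suppose that level $k$ suits every point of $X_k$ for each $k\le K+1$. Then the simulation agrees with the true run on $f$, and (3.2) gives
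$$\|x_{K+1}-x_*\|\ge\tfrac3{16}q^K\sqrt M.\tag{3.3}$$

*Step 3: part (a) when $\log(n/d)\le d/800$.* Take $\tau^2=200\log(n/d)/d$. Since $n/d\ge3$,
$$(n+1)\sum_{t\ge1}e^{-dt^2\tau^2/50}=(n+1)\sum_{t\ge1}(n/d)^{-4t^2}\le d/16 .$$
By Lemma 3.1, we can choose $v_1,v_2,\dots$ successively so that (3.1) holds for all $i\le j$ and $x\in X_i$. Then (3.3) holds for every $K$, and $\rho_*(n)\ge q^2$.

It remains to check that $q^2\ge c\min\{1,\rho_n\}$. If $\beta\le1$, this follows from $\beta^2\le2\delta^2$ and $\rho_n\le d\beta^2/(2\log(n/d))$. If $\beta>1$, then $\delta^2>1/2$ and $q\ge c$.

*Step 4: part (b).* Take $\tau^2=12(\log n)/d$, and let the $v_j/r_j$ be independent uniform unit vectors. Such a vector $V$ satisfies $\mathbb P(|\langle u,V\rangle|>t)\le2e^{-dt^2/2}$ for every unit $u$. So the hypothesis of (3.3) fails with probability at most
$$2(n+1)^2\sum_{t\ge1}n^{-6t^2}<1/2 .$$
By Fubini's theorem, (3.3) holds with probability at least $1/2$ for some fixed sequence $(v_j)$. Since $\log n\le2\log(n/d)$, we again have $q^2\ge c\min\{1,\rho_n\}$.

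*Step 5: part (a) when $\log(n/d)>d/800$.* Here $\rho_n\le C\beta^2n^{-2/d}$. We may assume that the method never repeats a query. Call a ball *free* if, for each of its points $z$, the answer to every past query $x$ lies in $[\frac l2\|x-z\|^2,\frac L2\|x-z\|^2]$. Initially $B(0,\sqrt M)$ is free.

Now put $J=\lceil1+\log\kappa\rceil$ and $q=\min\{1/2,\beta(Jn)^{-1/d}/9\}$. Given a free ball $B(z_0,r_0)$, let $r_j=q^jr_0$ and draw $z_j$ uniformly from $B(z_{j-1},r_{j-1}/2)$ for $1\le j\le J$. The balls $B(z_j,r_j)$ are nested.

In the $j$th of the next $J$ iterations, answer a query $x$ with $\frac l2(\|x-z_j\|+r_j)^2$. If $z\in B(z_j,r_j)$ and $\|x-z\|\ge2r_j/\beta$, this answer is in the required interval, because
$$\|x-z\|\le\|x-z_j\|+r_j\le\|x-z\|+2r_j\le\sqrt\kappa\,\|x-z\| .$$

The queries of that iteration are determined by $z_0,\dots,z_{j-1}$. Given these points, $z_J$ has density at most $\omega^{-1}(2/r_{j-1})^d$. So the probability that, for some $j$, a query of the $j$th iteration lies within $4r_j/\beta$ of $z_J$ is at most $Jn(8q/\beta)^d<1$.

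Fix an outcome for which this does not happen. The ball about $z_J$ of radius $r_J\min\{1,2/\beta\}\ge(q/e)^Jr_0$ is then free.

Repeating this, we have a free ball of radius at least $(q/e)^k\sqrt M$ whenever $J$ divides $k$. It contains a point $z$ at least that far from $x_{k+1}$. Extending the answers by $\frac l2\|x-z\|^2$ gives an admissible function with minimizer $z$. Hence $\rho_*(n)\ge(q/e)^2$, which proves (a). $\square$

### 3.2 The number of evaluations

We will show that a correct method must rule out a hidden minimizer at every scale. The next lemma counts the points that this requires.

**Lemma 3.2.** *Let $\Lambda>1$, and let $X\subset\mathbb R^d\setminus\{0\}$ be a finite set with*
$$\operatorname{dist}(w,X)\le\|w\|/\gamma\qquad\text{whenever }1\le\|w\|\le\Lambda.\tag{3.4}$$
*Then:*

*(a) $|X|\ge d\delta^2\gamma^d\log\Lambda$;*

*(b) $|X|\ge cd\big(1+\log\Lambda/\log(2+1/(d\delta^2))\big)$;*

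*(c) $|X|\ge cd^2\delta^2\gamma^d\log\Lambda$;*

*(d) $|X|\ge cd\,\theta_d\gamma^d\log\Lambda$ if $\gamma\ge2d^3$.*

*Proof.* We begin with three observations. First,
$$\|w-x\|\le\|w\|/\gamma\iff2\langle x,w\rangle\ge\|x\|^2+\delta^2\|w\|^2.\tag{3.5}$$

Second, the measure $\mu(\mathrm dy)=\|y\|^{-d}\mathrm dy$ gives the annulus in (3.4) mass $d\,\omega\log\Lambda$. For $x\ne0$ and $\phi\ge0$ supported in $[0,1)$,
$$\int\phi\Big(\frac{\|y-x\|}{\|y\|}\Big)\mu(\mathrm dy)=d\,\omega\int_0^1\phi(t)\frac{t^{d-1}}{1-t^2}\,\mathrm dt.\tag{3.6}$$
To see this, scale so that $\|x\|=1$. The inversion $y\mapsto y/\|y\|^2$ preserves $\mu$ and turns $\|y-x\|/\|y\|$ into $\|y-x\|$. By the Poisson kernel formula, the mean of $\|x+tu\|^{-d}$ over unit vectors $u$ is $1/(1-t^2)$.

Third, $\bigcup_{0\le j<J}\Lambda^jX$ satisfies (3.4) with $\Lambda^J$ in place of $\Lambda$. Letting $J\to\infty$, it suffices to prove (c) and (d) with $\log(\Lambda/\Lambda_0)$ in place of $\log\Lambda$, for any $\Lambda_0$ depending only on $d$ and $\delta$.

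(a) By (3.6), each $x$ serves a set of $w$ of $\mu$-measure at most $\omega\gamma^{-d}/\delta^2$.

(b) Let $\|w\|=e^s$. By (3.5), $x$ serves $w$ exactly when the cosine of their angle is at least $\delta\cosh(s+\log(\delta/\|x\|))$. Apply Lemma 3.1 with half these thresholds. In view of (3.4), we must have
$$\sum_{x\in X}\exp\Big(-\frac{d\delta^2}{200}\cosh^2\big(s+\log(\delta/\|x\|)\big)\Big)>\frac d{16}\qquad(0\le s\le\log\Lambda).$$
Each term is at most $1$, and its integral over $s\in\mathbb R$ is at most $C\log(2+1/(d\delta^2))$. This proves (b).

(c) If $d<28$, use (a). If $d\beta^2<56$, then $\gamma^d\le e^{28}$ and (c) follows from (b). So assume that $d\ge28$ and $d\beta^2\ge56$.

*Step 1: simplices.* Let $G(w)=\max_{x\in X\cup\{0\}}(2\langle x,w\rangle-\|x\|^2)$. This function is convex and nonnegative, with $G(0)=0$. By (3.5), $G(w)\ge\delta^2\|w\|^2$ for $1\le\|w\|\le\Lambda$. It follows that $G(w)\ge\delta^2\Lambda\|w\|$ for $\|w\|\ge\Lambda$, and that the convex hull of $X\cup\{0\}$ contains $B(0,\delta^2\Lambda/2)$.

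Take a Delaunay triangulation of $X\cup\{0\}$. The vertices $a_0,\dots,a_d$ of each simplex all attain the maximum in $G(w)$, where $w$ is the circumcenter. For a point $y=\sum_i\lambda_ia_i$ of the simplex, in barycentric coordinates,
$$\|y\|^2\le\sum_i\lambda_i\|a_i\|^2=2\langle y,w\rangle-G(w).\tag{3.7}$$

Call the simplex *good* if $1\le\|w\|\le\Lambda$. If $2\le\|y\|<\delta^2\Lambda/2$, then (3.7) forces $1\le\|w\|<\Lambda$. So the good simplices cover this annulus. Also by (3.7), a good simplex avoids the origin and satisfies
$$\sum_i\lambda_i\|a_i\|^2\le2\langle y,w\rangle-\delta^2\|w\|^2\le\|y\|^2/\delta^2.\tag{3.8}$$

*Step 2: test functions.* For $x\in X$ and $y\neq0$, put
$$p=\frac{\langle x,y\rangle}{\|y\|^2},\qquad\zeta=2p-\frac{\delta^2\|x\|^2}{\|y\|^2},\qquad\zeta_0=1-\frac{28}{d\beta^2}\ge\frac12,\qquad\psi_x(y)=\frac{(\zeta-\zeta_0)_+}{\|y\|^d}.$$
Let $\varrho^2=1-\delta^2\zeta_0=\gamma^{-2}(1+28/d)$. Then
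$$\delta^2(\zeta-\zeta_0)=\varrho^2-\frac{\|y-\delta^2x\|^2}{\|y\|^2},\qquad1-\varrho^2\ge\frac{\delta^2}2 .$$
Thus (3.6) gives
$$\int_{\mathbb R^d}\psi_x\le\frac{4\omega\varrho^{d+2}}{(d+2)\delta^4}\le\frac{8e^{14}\omega}{d\,\delta^2\beta^2\gamma^d}.\tag{3.9}$$

Write $\partial=\langle y-x,\nabla_y\rangle$. Differentiating and using $\delta^{-2}=1+\beta^{-2}$, we find
$$-\partial\zeta=\frac{2(2p-\zeta)}{\beta^2}+2p(1-\zeta).$$
We claim that, almost everywhere,
$$\|y\|^d\big((d+1)\psi_x+\partial\psi_x\big)=(1+dp)(\zeta-\zeta_0)_++\mathbf 1_{\zeta>\zeta_0}\,\partial\zeta\ \ge\ \frac d4(\zeta-\zeta_0)-\frac{6p}{\beta^2}.\tag{3.10}$$
The equality follows from $\partial\|y\|^{-d}=-d(1-p)\|y\|^{-d}$. For the inequality there are three cases.

- If $\zeta>\zeta_0$, then $p\ge\zeta/2>1/4$ and $-\partial\zeta\le4p/\beta^2+56p/(d\beta^2)\le6p/\beta^2$.
- If $\zeta\le\zeta_0$ and $p\ge0$, the left side is zero and the right side is nonpositive.
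- If $p<0$, the left side is zero and $\zeta-\zeta_0\le2p$. So the right side is at most $p(d/2-6/\beta^2)\le0$.

*Step 3: integration.* Let $\Delta$ be a good simplex. The vector field $\lambda_i(y)\psi_{a_i}(y)(y-a_i)$ is Lipschitz on $\Delta$. It is tangent to the facets containing $a_i$ and vanishes on the remaining facet. Since $\langle\nabla\lambda_i,y-a_i\rangle=\lambda_i-1$, the divergence theorem gives
$$\int_\Delta\psi_{a_i}=\int_\Delta\lambda_i\big((d+1)\psi_{a_i}+\langle y-a_i,\nabla\psi_{a_i}\rangle\big).$$

Let $p_i,\zeta_i$ be the values of $p,\zeta$ for $x=a_i$. Then $\sum_i\lambda_ip_i=1$, and (3.8) gives $\sum_i\lambda_i\zeta_i\ge1$. Summing over $i$ and applying (3.10), we obtain
$$\sum_{i=0}^d\int_\Delta\psi_{a_i}\ge\Big(\frac d4(1-\zeta_0)-\frac6{\beta^2}\Big)\mu(\Delta)=\frac{\mu(\Delta)}{\beta^2}.$$
Now sum over the good simplices and use (3.9). The result is
$$|X|\ge\frac{d^2\delta^2\gamma^d}{8e^{14}}\log\frac{\delta^2\Lambda}4,$$
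which proves (c).

(d) By (a), we may assume that $d\ge28$. For $2\le\|w\|\le\Lambda/2$, put $t=d^{-3/2}\|w\|$. The cube $w+[-t,t]^d$ lies in $B(w,\|w\|/d)$. By (3.4), it is covered by balls of radius $R=(1+1/d)\|w\|/\gamma\le t/d$ about the points $x\in X$ with
$$\|x-w\|_\infty\le(1+1/d)\,d^{-3/2}\|w\|.\tag{3.11}$$
Translates of the cube tile space. Hence the number of these points is at least
$$\theta_d\frac{(2t)^d}{\omega R^d}\ge\frac{\theta_d\gamma^d(2d^{-3/2})^d}{e\,\omega}.$$

For fixed $x$, condition (3.11) implies $1-2/d\le\|x\|/\|w\|\le1+2/d$. So the set of $w$ satisfying it has $\mu$-measure at most $C(2d^{-3/2})^d$. Integrating over $w$ with respect to $\mu$ gives $|X|\ge cd\,\theta_d\gamma^d\log(\Lambda/4)$. $\square$

**Theorem 3.2.** *Let $\epsilon\le M/16$ and $\Lambda=\frac12\sqrt{M/\epsilon}$. Then $2Q$ satisfies each of the bounds (a)–(d) of Lemma 3.2.*

*Proof.* Let $\bar L=2Ll/(L+l)$, so that $\bar L=l(1+\delta)=L(1-\delta)$. The function $f_0(x)=\frac{\bar L}2\|x\|^2$ is admissible. For $\|z\|\le\sqrt M$, let $f_z(x)$ be the point nearest to $f_0(x)$ in the interval
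$$-\frac{\bar L}2\|z\|^2+\Big[\frac l2\|x-z\|^2,\ \frac L2\|x-z\|^2\Big].$$
Then $f_z$ is admissible with minimizer $z$. Expanding the squares shows that
$$f_z(x)=f_0(x)\iff2|\langle x,z\rangle|\le\delta(\|x\|^2+\|z\|^2).\tag{3.12}$$

Run a correct method on $f_0$. If $\|z\|>2\sqrt\epsilon$, no output is correct for both $f_0$ and $f_z$. So some query $x$ violates the inequality in (3.12). By (3.5), one of $\pm x$ is then within $\|w\|/\gamma$ of $w=z/\delta$. By continuity, the same conclusion holds for $\|z\|=2\sqrt\epsilon$.

The nonzero queries and their negatives, multiplied by $\delta/(2\sqrt\epsilon)$, therefore satisfy (3.4). $\square$

**Corollary 3.1 (Complexity bound).** *Let $\epsilon\le M/16$ and $T=\log(M/\epsilon)$.*

*(i) If $d\beta^2\le1$, then $Q\asymp d\big(1+T/\log\frac2{d\beta^2}\big)$.*

*(ii) If $d\beta^2\ge1$, then*
$$c\,d^2\delta^2\gamma^d\,T\le Q\le C\,d^2\delta^2\gamma^d\log(2+d\delta^2)\,T .$$

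*(iii) If $\gamma\ge2d^3$, then $Q\asymp d\,\theta_d\,\gamma^d\,T$.*

*Proof.* The lower bounds follow from Theorem 3.2 and $\log\Lambda\ge T/4$. In case (i) we also use $\delta^2\ge\beta^2/2$.

For the upper bound in (i), take $n$ to be a sufficiently large constant multiple of $d$. Since $\rho_n\le d\beta^2/(2\log(n/d))$, Theorem 2.1 gives $\rho\le d\beta^2/2$.

For (ii), suppose first that $\beta\le1$ or $\gamma\le d$. Then $\log(1+d\beta^2)\le C\log(2+d\delta^2)$, and Theorem 2.2(a) applies. Otherwise $\delta^2>1/2$ and $\gamma>d$. We then use Theorem 2.2(b) with Rogers' bound $\theta_d\le Cd\log2d$ [11]. Theorem 2.2(b) also gives (iii). $\square$

## 4 Comparison with FD-DFD and RAD

As printed, the hypothesis of the main theorem of [1] (Theorem 2.3 there) holds for every $\rho$ and $n$ once the stepsize makes their quantity $\rho_\alpha$ vanish. Theorem 3.1(b) shows that the conclusion cannot hold in this generality.

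The difficulty lies in the proof of [1, Theorem 2.2]. The sum over coordinates omits a factor $d$, and a geometric series is bounded by $\rho_\alpha/(\rho-\rho_\alpha)$ instead of $\rho/(\rho-\rho_\alpha)$. With these corrections, the induction requires $\delta=O(1/d)$.

Theorem 2.1 gives the conclusion sought in [1] for every $l<L$ and every target factor $\rho$. It has no failure probability and specifies the required $n$. For example, if $\delta^2=a(\log d)/d$ with $a>0$ fixed, Algorithm 1 halves the error with polynomially many evaluations and one linear program. In this range, Corollary 3.1 shows that $Q$ is $d^{1+a/2}(\log d)\,T$ up to a factor $O_a(\log\log d)$.

FD-DFD and RAD are randomized, so Corollary 3.1 does not apply to them directly, but a weaker bound does. Suppose that a method with a fixed budget succeeds with probability $2/3$ on every admissible function. For each $z$ with $2\sqrt\epsilon<\|z\|\le\sqrt M$, its run on $f_0$ must then violate the inequality in (3.12) with probability at least $1/3$. Integrating over $z$ as in Lemma 3.2(a) shows that the budget is at least $\frac1{24}d\delta^2\gamma^dT$.

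For the bounds $\kappa=65$ given in [1] for the revised Rastrigin function, $\gamma$ exceeds $4$. The success reported there in dimension $500$ must therefore rely on structure beyond Assumption 1.

## 5 Conclusions

Under Assumption 1, the best deterministic contraction factor with $n\ge3d$ evaluations per iteration has order $\min\{1,\beta^2/((n/d)^{2/d}-1)\}$ whenever $\log\kappa\le2^d$, and block finite differences attain it. The total deterministic complexity is determined up to a factor $O(\log(2+d\delta^2))$, and up to constants at both ends of the range of $\kappa$.

Two questions remain open. One is the logarithmic gap, which for large $\kappa$ is exactly the gap in the sphere covering problem. The other is the exact total complexity of randomized methods, where our bounds differ by a further factor of order $d$ when $d\beta^2\ge1$.
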